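# THE SPARSE-REWARD BENEFIT OF HO-RLOO FROM ONE SUCCESS–FAILURE PAIR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With binary rewards, a leave-one-out update learns only from pairs consisting of a success and a failure. We use one such pair to prove the main theorem on HO-RLOO in full: the common mean, both variance formulas, the exact improvement boundary, and maximal coverage. Conditioning on the pair reduces the variance of each sampler to an expected count that can be read off directly. The proof needs no quartic expansion, binomial moments, or orthogonal decomposition. The same count gives the boundary for larger numbers of strata. It also shows that, with one successful stratum, HO-RLOO has the least variance among all pairwise-independent samplers.

## 1 INTRODUCTION

RLOO compares each rollout's reward with the average reward of the rest of its group (Ahmadian et al., 2024). Anonymous (2026) introduced HO-RLOO, which makes the rollouts dependent while keeping every two of them independent. The main theorem of that paper, its Theorem 2, measures the resulting benefit in a Bernoulli model. It determines when the variance falls below the iid variance, and it proves that coverage is optimal at success probability $1/G$, where $G$ is the group size.

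The original proof is elementary but computational. It derives the law of the HO success count, expands a quartic in falling factorials, substitutes four binomial moments, and subtracts the two variances. The constants $4G-6$ and $5G-6$ in the statement appear only after terms are collected.

We instead condition on the event that rollout 1 succeeds and rollout 2 fails. Under HO, this event determines the update completely. Under iid sampling, it leaves the other rollouts untouched, and each of them disagrees with exactly one of the first two. These observations give both variances and the boundary between them.

Section 3 defines the model. Section 4 states the theorem, compares the proofs, and records an extension. Appendix A contains the complete proof, which invokes no outside result.

## 2 RELATED WORK

**Leave-one-out gradients and sample variance.** The representation of RLOO as an average over pairs is known (Dimitriev & Zhou, 2021; Zhou et al., 2026). So is its binary form in terms of the numbers of successes and failures (Anonymous, 2026; Bay & Yearick, 2026). In the Bernoulli model, the estimator is the unbiased sample variance. Its iid variance is therefore a case of a classical formula, usually derived by expanding fourth moments (see Benhamou, 2018) or from the theory of U-statistics (Hoeffding, 1948). The U-statistic derivation is the shortest earlier one we know.

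**Size bias and coverage.** Computing the second moment of a count by conditioning on one counted event is the standard size-bias method (Baldi et al., 1989; Goldstein & Rinott, 1996; Arratia et al., 2019). Our coverage step is the union bound of Kounias (1968), which Ramachandra & Natarajan (2023) proved tight under pairwise independence. Each tool takes one line to derive here, and neither is new. Mixing permutations with constant vectors to obtain pairwise independence goes back at least to Feller (1959). Our contribution is to size-bias by an *ordered success–failure pair*, which handles both samplers and removes the moment calculation.

## 3 THE CONTRAST COUNT

For $G\ge2$ rollouts with rewards $R_i$ and scores $s_i$, the raw RLOO estimator is

$$\widehat g=\frac1G\sum_i A_is_i,\qquad A_i=\frac1{G-1}\sum_{j\ne i}(R_i-R_j).\tag{1}$$

**The two samplers.** Rollout $i$ is driven by a coordinate $U_i\in[0,1)$. The iid sampler uses independent uniform coordinates. The HO sampler cuts $[0,1)$ into $M\ge G$ equal strata and chooses stratum labels $Z_i\in\{0,\dots,M-1\}$ in one of two ways:

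- In the *shared branch*, of probability $1/M$, all labels equal one uniform label.
- In the *distinct branch*, the labels are drawn uniformly without replacement.

It then sets $U_i=(Z_i+V_i)/M$, where the $V_i$ are uniform on $[0,1)$ and independent of one another and of the labels. Both samplers are exchangeable.

**The aligned model.** Take $M=G$ and call $m$ of the strata successful, where $1\le m<G$. Let $R_i=1$ if $U_i$ lies in a successful stratum, and $R_i=0$ otherwise. Write

$$p=\frac mG,\qquad v=p(1-p),\qquad s_i=R_i-p,\qquad N=\sum_iR_i .$$

The *coverage* of a sampler is $C=\mathbb P(N>0)$.

**Contrasts.** Call the ordered pair $(i,j)$ a *contrast* if the event $B_{ij}=\{R_i=1,\ R_j=0\}$ occurs. There are $D=N(G-N)$ contrasts. Since $\sum_iA_i=0$, we may replace $s_i$ by $R_i$ in Equation 1. Since $R_i(R_i-R_j)=\mathbf 1_{B_{ij}}$, this gives

$$\widehat g=\frac1{G(G-1)}\sum_{i\ne j}\mathbf 1_{B_{ij}}=\frac{D}{G(G-1)}.\tag{2}$$

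## 4 CONDITIONAL ANALYSIS AND EXTENSIONS

### 4.1 Variance and coverage from one contrast

For both samplers, the variance is the same increasing affine function of $d=\mathbb E[D\mid B_{12}]$. Counting contrasts gives

$$d_{\rm HO}=G^2v,\qquad d_{\rm iid}=G-1+(G-2)(G-3)v.$$

These two values account for every variance statement below.

**Theorem 1** (Anonymous, 2026, Theorem 2)**.** *In the aligned model, $\mathbb E\widehat g=v$ under both samplers, and*

$$\operatorname{Var}_{\rm HO}(\widehat g)=\frac{v^2}{G-1},\qquad \operatorname{Var}_{\rm iid}(\widehat g)=\frac vG\left[1-\frac{4G-6}{G-1}\,v\right].\tag{3}$$

*The HO variance is strictly smaller if and only if $v<(G-1)/(5G-6)$. When $p=1/G$,*

$$C_{\rm HO}=1-\frac1G+\frac1{G^2},\qquad C_{\rm iid}=1-\Big(1-\frac1G\Big)^G,\qquad \frac{\operatorname{Var}_{\rm iid}}{\operatorname{Var}_{\rm HO}}=G-4+\frac6G.\tag{4}$$

*The HO rewards are pairwise independent, and at $p=1/G$ no pairwise-independent group of $G$ Bernoulli$(p)$ rewards has greater coverage.*

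The source states Equation 4 for $G\ge4$, where the ratio exceeds one. The proof in Appendix A covers every $G\ge2$ without separate cases.

**Comparison with earlier proofs.** Writing $(N)_k$ for a falling factorial, the original proof rests on

$$N^2(G-N)^2=(N)_4+(6-2G)(N)_3+(G^2-6G+7)(N)_2+(G-1)^2N.$$

The expectation is a quartic in $p$, which must then be rewritten in terms of $v$. The U-statistic route replaces this with the decomposition

$$\widehat g-v=\frac{1-2p}{G}\sum_is_i-\frac2{G(G-1)}\sum_{i<j}s_is_j .$$

One must derive the decomposition, check orthogonality, and compute and recombine the two variance components. Orthogonality generally fails under HO, so that sampler needs its own argument.

Conditioning replaces these steps with one identity for both samplers and one count for each. The only event probability used in the iid variance is $\mathbb P(B_{ij})=v$. The boundary is the linear inequality $d_{\rm HO}<d_{\rm iid}$, and the constants are differences of the coefficients in the counts:

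$$4G-6=G(G-1)-(G-2)(G-3),\qquad 5G-6=G^2-(G-2)(G-3).\tag{5}$$

### 4.2 More strata and complete trajectories

The count also applies when $M>G$. The boundary then turns out to depend on the number of strata and not on the group size.

**Proposition 2** (General stratum count)**.** *Let $M\ge G\ge4$, let $m$ strata be successful with $1\le m<M$, and put $p=m/M$. HO has strictly smaller variance than iid sampling if and only if $v<(M-1)/(5M-6)$. If $m=1$, HO both minimizes variance and maximizes coverage among pairwise-independent groups of $G$ Bernoulli$(p)$ rewards.*

Appendix B.1 gives the proof. For completeness, Appendix B.2 reproves the source's other principal guarantee, its Corollary 1 on pairs of complete trajectories. Theorem 1 depends on neither result.

## 5 CONCLUSION

One success–failure pair explains the aligned benefit of HO-RLOO. Its probability gives the mean, conditioning on it gives the variance, and a union of such events gives the coverage bound. As in the source, the variance and coverage statements concern the aligned scalar model and make no claim about general autoregressive rewards.

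## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Arash Ahmadian et al. Back to basics: Revisiting REINFORCE style optimization for learning from human feedback in LLMs, 2024. arXiv:2402.14740.

Anonymous. Higher-order exploration in RLOO with pairwise-independent rollouts, 2026. Submission to ICLR 2027.

Richard Arratia, Larry Goldstein, and Fred Kochman. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019. arXiv:1308.2729.

Pierre Baldi, Yosef Rinott, and Charles Stein. A normal approximation for the number of local maxima of a random function on a graph. In *Probability, Statistics, and Mathematics: Papers in Honor of Samuel Karlin*. Academic Press, 1989.

Yong Yi Bay and Kathleen A. Yearick. GRPO, Dr. GRPO, and DAPO are three operations on one number: The group-standard-deviation identity, 2026. arXiv:2607.00152.

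Eric Benhamou. A few properties of sample variance, 2018. arXiv:1809.03774.

Alek Dimitriev and Mingyuan Zhou. CARMS: Categorical-antithetic-REINFORCE multi-sample gradient estimator. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

William Feller. Non-Markovian processes with the semigroup property. *Annals of Mathematical Statistics*, 30:1252–1253, 1959.

Larry Goldstein and Yosef Rinott. Multivariate normal approximations by Stein's method and size bias couplings. *Journal of Applied Probability*, 33:1–17, 1996. arXiv:math/0510586.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

Eustratios G. Kounias. Bounds for the probability of a union, with applications. *Annals of Mathematical Statistics*, 39:2154–2158, 1968.

Arjun Ramachandra and Karthik Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37(2):516–555, 2023. arXiv:2006.00516.

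Hongyi Zhou et al. Demystifying group relative policy optimization: Its policy gradient is a U-statistic, 2026. arXiv:2603.01162.

## A COMPLETE PROOF OF THEOREM 1

### A.1 The probability of a contrast

Under iid sampling, $\mathbb P(B_{ij})=v$. Under HO, a contrast requires the distinct branch, so

$$\mathbb P(B_{ij})=\frac{G-1}{G}\cdot\frac mG\cdot\frac{G-m}{G-1}=v.$$

By Equation 2, both means equal $v$. Each HO label is uniform, so $\mathbb P(R_i=1)=p$ and $\mathbb P(R_i=R_j=1)=p-v=p^2$. Hence the HO rewards are pairwise independent.

### A.2 Conditioning on a contrast

Apply Equation 2 to one factor of $\widehat g^{\,2}$. By exchangeability, $\mathbb E\widehat g^{\,2}=\mathbb E[\mathbf 1_{B_{12}}\widehat g]=v\,\mathbb E[\widehat g\mid B_{12}]$. Thus, for both samplers,

$$\operatorname{Var}(\widehat g)=\frac{v}{G(G-1)}\big[d-G(G-1)v\big],\qquad d=\mathbb E[D\mid B_{12}].\tag{6}$$

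**HO.** The event $B_{12}$ forces the distinct branch, which has exactly $m$ successes. Hence

$$d_{\rm HO}=m(G-m)=G^2v.$$

**iid.** Given $B_{12}$, the pair $(1,2)$ is a contrast. Each of the other $G-2$ rollouts forms exactly one contrast with the first two: with rollout 1 if it fails, and with rollout 2 if it succeeds. The $(G-2)(G-3)$ ordered pairs among these other rollouts are independent of $B_{12}$, so each is a contrast with probability $v$. Hence

$$d_{\rm iid}=G-1+(G-2)(G-3)v.$$

By Equation 5, the bracket in Equation 6 equals $Gv$ for HO and $G-1-(4G-6)v$ for iid. This proves Equation 3. The first bracket is smaller exactly when $(5G-6)v<G-1$. At $p=1/G$ we have $G-1=G^2v$, so the iid-to-HO ratio is $(G^2-4G+6)/G$.

### A.3 Coverage

A group contains a success exactly when rollout 1 succeeds or some $(i,1)$ is a contrast:

$$\{N>0\}=\{R_1=1\}\cup B_{21}\cup\dots\cup B_{G1}.$$

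Every pairwise-independent Bernoulli$(p)$ group therefore has $C\le p+(G-1)v$.

For HO with $m=1$, these events are disjoint: $B_{i1}$ forces the distinct branch, in which $i$ is then the only success. So HO attains the bound, and

$$C_{\rm HO}=\frac1G+\frac{(G-1)^2}{G^2}=1-\frac1G+\frac1{G^2}.$$

Finally, iid rollouts all fail with probability $(1-1/G)^G$, which gives $C_{\rm iid}$. ∎

## B SUPPLEMENTARY RESULTS

### B.1 Proof of Proposition 2

The calculation in Appendix A.1, with $M$ in place of $G$, gives $\mathbb P(B_{ij})=v$ and pairwise independence. Equation 6 therefore still holds.

Given $B_{12}$, the other HO rollouts draw without replacement from $M-2$ strata, of which $m-1$ are successful. An ordered pair of them is a contrast with probability

$$v'=\frac{(m-1)(M-m-1)}{(M-2)(M-3)}=\frac{M^2v-(M-1)}{(M-2)(M-3)}.$$

The count used for iid sampling now gives $d_{\rm HO}=G-1+(G-2)(G-3)v'$. Since $G\ge4$, HO has smaller variance exactly when $v'<v$, that is, when $(5M-6)v<M-1$.

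Now take any pairwise-independent Bernoulli$(p)$ group, exchangeable or not. Equation 2 gives $\mathbb E\widehat g=v$. By the count in Appendix A.2, a group with a contrast has at least $G-1$ of them. Hence $\widehat g^{\,2}\ge\widehat g/G$, and so $\operatorname{Var}(\widehat g)\ge v/G-v^2$.

When $m=1$, HO has $v'=0$ and $d_{\rm HO}=G-1$, so Equation 6 gives equality. The events in Appendix A.3 are again disjoint, so HO also attains the coverage bound $p+(G-1)v$. ∎

### B.2 Pairs of complete trajectories

Fix a prompt, a finite vocabulary, and a horizon $H$, with EOS absorbing. Let the response law $p_\theta$ be differentiable and positive on a support independent of $\theta$. Let $R$ be a fixed function of the response, and put $s_i=\nabla_\theta\log p_\theta(\tau_i)$.

At each position $t$, draw an independent HO vector $(U_{1,t},\dots,U_{G,t})$ with $M\ge G$. Rollout $i$ obtains its next token by applying the inverse token CDF at its own prefix to $U_{i,t}$.

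**Proposition 3** (Anonymous, 2026, Corollary 1)**.** *For $i\ne j$, the pair $(\tau_i,\tau_j)$ has law $p_\theta\otimes p_\theta$. Consequently $\mathbb E\widehat g=\nabla_\theta\mathbb E_{p_\theta}R$.*

*Proof.* The label $Z_i$ is uniform in both branches, so it is independent of the branch. Given $Z_i$, the label $Z_j$ equals it with probability $1/M$ and takes each other value with probability $(1-1/M)/(M-1)=1/M$. Thus $U_i$ and $U_j$ are independent and uniform.

Draw the whole array $(U_{i,t})$ in advance. Its columns are independent, so rows $i$ and $j$ together consist of $2H$ independent uniforms. Each response is a function of its own row, namely ordinary sampling from $p_\theta$. This proves the pair law.

Since $\mathbb Es_i=\nabla_\theta\sum_\tau p_\theta(\tau)=0$, independence gives $\mathbb E[R_js_i]=0$. Equation 1 then yields $\mathbb E\widehat g=\mathbb E[R_1s_1]=\sum_\tau R(\tau)\nabla_\theta p_\theta(\tau)$. ∎
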